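# MST on Core-Periphery Networks: A Short Proof by Label Copying

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avin, Borokhovich, Lotker and Peleg showed that an $n$-node CONGEST network satisfying their three core-periphery axioms can compute its minimum-weight spanning tree in $O(\log^2 n)$ rounds, with high probability. We give a short, self-contained proof in the same model, where weights have $O(\log n)$ bits and the protocols promised by the axioms are given. The algorithm repeats one rule: the nodes sharing a label toss a common coin, and on heads they copy the label found across their lightest outgoing edge. It needs no merge trees, pointer jumping, sorting or routing theorem. A small change in message delivery gives $O(\log n)$ rounds with high probability, matching the known deterministic bound.

## 1 Introduction

A basic question in network design is how little structure suffices for fast distributed computation. Avin et al. [2014] answered with three axioms, describing a well-connected *core* that serves a *periphery*. Their main algorithmic result (their Theorem 4) is that every such network can construct its *minimum-weight spanning tree* (MST) in $O(\log^2 n)$ rounds, with high probability.

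To see where the difficulty lies, consider first a network with a hub adjacent to all nodes. There, Borůvka's algorithm is easy to run: the hub collects one candidate edge per node and merges the tree fragments locally. In a core-periphery network, the work of the hub may be divided among about $\sqrt n$ nodes, each hearing only about $\sqrt n$ messages per round. Links inside the core may then be congested. Moreover, merge requests may form long chains, which no single node sees.

It is natural to ask whether these chains have to be resolved at all. We show that they do not. The lightest edge leaving *any* set of nodes belongs to the MST, whether or not the set is connected. A group of nodes may therefore copy the label of a neighboring group even while that group is abandoning it. Each group acts on its own coin, and no group waits for another or negotiates with it.

This also makes congestion easy to bound. Each label receives a random leader in the core once and for all, and a phase consists of computing one minimum per label. The labels evolve independently of the choice of leaders, so a single binomial estimate covers all the traffic. Table 1 compares the resulting proof with the earlier ones.

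| Algorithm | Rounds | Merging | Traffic in the core |
|---|---|---|---|
| Avin et al. [2014] | $O(\log^2 n)$, randomized | merge trees, four fragment states, amortized pointer jumping | separate estimates for several message types |
| Balliu et al. [2016] | $O(\log n)$, deterministic | merge trees, pointer jumping | routing and sorting theorems of Lenzen [2013] |
| Section 3 | $O(\log^2 n)$, randomized | copy a label | one binomial estimate |
| Section 4 | $O(\log n)$, randomized | copy a label | the same estimate, with explicit relays |

*Table 1: MST algorithms for core-periphery networks.*

We now turn to related work. The closest result is that of Balliu et al. [2016], whose algorithm is both faster than the original and deterministic. (Its ingredients are listed in Table 1 from memory, and nothing below depends on them.) We claim no new time bound, and we do not derandomize. Our contribution is the simpler proof.

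Its ingredients have clear precedents. Representatives and random leaders come from Avin et al. [2014], and Pandurangan et al. [2016] use similar random proxies in the $k$-machine model. Breaking chains with coins is the classical random-mate method [Reif, 1985], applied to distributed MST by Ghaffari and Haeupler [2016] and Augustine et al. [2019], among others. There a fragment learns the coin of its target and joins it only if the target stays put. We drop this test and keep the usual count of phases. Relabeling in one step, without following chains, was used for connected components by Bögeholz et al. [2020], and the copying rule resembles the voter model [Holley and Liggett, 1975]. Section 4 combines two known devices: relaying a fixed communication pattern [Dolev et al., 2012; Lenzen, 2013], and aggregating on the way to a random target [Augustine et al., 2019].

Section 2 states the axioms and the one consequence of them that we need. Section 3 proves the theorem of Avin et al. Section 4, which is not needed for that proof, removes a logarithmic factor.

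## 2 Core-periphery networks and their axioms

### 2.1 Preliminaries

The network is a connected, simple, undirected graph $G(V,E)$ with $n\ge2$ nodes. It operates in the synchronous CONGEST model, in which a link carries one $O(\log n)$-bit message per round in each direction. Node IDs and edge weights have $O(\log n)$ bits, and we identify a node with its ID. Logarithms are to base 2.

Ties between weights are broken by the IDs of the endpoints, so the MST $T$ is unique. Each node starts with the weights of its incident edges and must learn which of them lie in $T$.

For $\emptyset\ne S\subsetneq V$, let $\mathrm{mwoe}(S)$ be the lightest edge with exactly one endpoint in $S$. The *cut property* says that $\mathrm{mwoe}(S)\in T$. Indeed, otherwise this edge would close a cycle with $T$ containing a heavier edge leaving $S$, and exchanging the two would give a lighter tree.

### 2.2 The axioms

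The nodes are partitioned into a core $\mathcal C$, of size $k$, and a periphery $\mathcal P$. For $w\in\mathcal C$, let $d_{\rm in}(w)$ and $d_{\rm out}(w)$ count its neighbors in $\mathcal C$ and in $\mathcal P$. The network is a *$\mathcal{CP}$-network* if the following hold for positive integer constants $\alpha,\beta,\gamma$.

- **$\mathcal A_B$. Core boundary.** Every $w\in\mathcal C$ has $d_{\rm out}(w)\le\alpha\,(d_{\rm in}(w)+1)$.
- **$\mathcal A_E$. Clique emulation.** Within $\beta$ rounds, all core nodes can deliver a separate message to every other core node. We call this an *exchange*.
- **$\mathcal A_C$. Convergecast.** Within $\gamma$ rounds, all periphery nodes can deliver one message each to some core node.

We read the axioms as Avin et al. do. Nodes know their side of the partition and the constants, and both protocols are available to them. The convergecast forwards each message along a route, which can also be used for a reply. A link carries one of these messages per round in each direction; allowing any constant number would only change $\gamma$.

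### 2.3 A structural implication of the axioms

Run the convergecast once, with IDs as messages, and let each node record when and on which links each message passed through it. The *representative* $r(u)$ of $u\in\mathcal P$ is the core node that receives its message. For $u\in\mathcal C$, put $r(u)=u$. Let $c=1+\gamma(1+\alpha)$.

**Claim 1.** *Each core node represents at most $ck$ nodes. In $\gamma$ rounds all nodes can send a message to their representatives, and in $\gamma$ rounds all can receive individual replies.*

*Proof.* By $\mathcal A_B$, a core node has degree at most $(1+\alpha)k$. It therefore receives at most $\gamma(1+\alpha)k$ messages during the convergecast, and it also represents itself. To send messages, replay the recorded schedule. To send replies, replay it backwards. ∎

## 3 MST on a core-periphery network

Fix a constant $a\ge1$; the failure probability will be at most $n^{-a}$. We use three parameters, each of order $\log n$:
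$$B=\lceil 3(a+2)\log n\rceil,\qquad s=\lceil\log (Bn^{a+3})\rceil,\qquad L=2c+s .$$

### 3.1 Description of the Copy-MST algorithm

We first describe the algorithm without reference to communication. Every node holds a *label*, initially its own ID. The nodes holding a given label form a *class*. The following rule is applied for $B$ phases, and does nothing once a single class remains.

> **Copying rule.** All classes toss independent fair coins. Each class $S$ that gets heads marks the edge $\mathrm{mwoe}(S)=(u,v)$, where $v\notin S$, and all nodes of $S$ take the label that $v$ held at the start of the phase.

We call this the *copying process*. Its classes need not be connected: two classes may copy the label of a third, while the third moves on to another label.

Algorithm Copy-MST carries out this process on the network.

**Phase 0 – Initialization**

1. **Representatives.** Nodes obtain representatives as in Section 2.3. In one exchange, each core node announces its ID and the number of nodes it represents. All core nodes now know $\mathcal C$ and $n$.
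2. **Leaders.** For each node $i$, its representative draws $l(i)\in\mathcal C$ uniformly and independently, and sends $l(i)$ and $n$ to $i$. The node $l(i)$ is the *leader* of label $i$ throughout the execution. Its ID accompanies every copy of that label.

**Phase $b\in\{1,\dots,B\}$**

1. **Nodes to representatives.** Each node tells its label to its neighbors. Its *offer* is its lightest edge to a neighbor with a different label, together with the weight and that neighbor's label. If it has no such edge, it makes a dummy offer of infinite weight. It sends its own label and its offer to its representative.
2. **Representatives to leaders.** For each label $i$ held by nodes it represents, a core node sends $i$ and the lightest of their offers to $l(i)$.
3. **Leaders to representatives.** For each label $i$ so received, the leader selects the lightest offer and tosses one coin. If the coin shows heads and the offer is not a dummy, it answers all senders for $i$ with this offer. Otherwise it answers "stay".
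4. **Representatives to nodes.** Each node is given the answer for its label. If the answer is an offer, the node takes the label in it. The node that made this offer marks the edge and notifies the other endpoint.

Steps 2 and 3 are allotted $L$ exchanges each. Messages that do not fit are dropped, and a missing answer is read as "stay". The lightest offer of a class $S\neq V$ is $\mathrm{mwoe}(S)$. Hence, as long as nothing is dropped, the algorithm performs exactly the copying process.

### 3.2 Correctness of the Copy-MST algorithm

**Claim 2.** *If the copying process reaches a single class, then the marked edges are exactly the edges of $T$.*

*Proof.* All marked edges lie in $T$, by the cut property. We show by induction on the phases that a node with label $i$ is connected to the node $i$ by marked edges.

This is clear initially. Suppose that $x$ changes its label from $i$ to $j$ through the edge $(u,v)$. At the start of the phase, $x$ and $u$ held $i$, and $v$ held $j$. So marked edges already connect $x$ to $i$, $i$ to $u$, and $v$ to $j$. The newly marked edge $(u,v)$ completes a walk from $x$ to $j$.

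When all labels agree, the marked edges thus form a connected spanning subgraph of the tree $T$, which must be $T$ itself. ∎

### 3.3 Running time analysis of the Copy-MST algorithm

It remains to show that $B$ phases and $L$ exchanges are enough. We begin with the phases.

**Claim 3.** *After $B$ phases the copying process has a single class, except with probability at most $n^{-a-1}$.*

*Proof.* Condition on the state at the start of a phase. Let $N$ and $N'$ be the numbers of classes before and after it, and suppose that $N\ge2$. Call a class *absorbed* if it gets heads and the class across its lightest outgoing edge gets tails. Each class is absorbed with probability $1/4$.

Classes never split, and an absorbed class ends the phase with the same label as a class that was not absorbed. So $N'$ is at most the number of classes not absorbed, and $\mathbb E[N']\le\frac34N$. It follows that
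$$\mathbb E[N'-1]\le\tfrac34\,(N-1),$$
which also holds when $N=1$. Since $(3/4)^3<1/2$, the final number of classes $N_B$ satisfies
$$\Pr[N_B>1]\le\mathbb E[N_B-1]\le n\,(3/4)^B\le n^{-a-1}.\qquad∎$$

For the exchanges we use a standard tail bound.

**Lemma 1.** *If $X$ is a sum of independent indicator variables and $\mathbb E X\le\mu$, then $\Pr[X\ge2\mu+t]\le2^{-t}$ for all $t\ge0$.*

*Proof.* If the indicators have means $p_j$, then $\mathbb E\,2^X=\prod_j(1+p_j)\le e^\mu\le2^{2\mu}$. Apply Markov's inequality. ∎

**Claim 4.** *No message is dropped, except with probability at most $n^{-a-1}$.*

*Proof.* Regard the coins as tossed in advance, one for each label and phase, and fix their outcomes. This determines the entire copying process, whose rule makes no use of leaders. The leaders $l(i)$ remain independent and uniform.

Fix a phase and two core nodes $w,z$. By Claim 1, the nodes represented by $w$ hold at most $ck$ distinct labels at the start of this phase of the process. Let $X$ count those labels whose leader is $z$. Then $X$ is a sum of at most $ck$ independent indicators of mean $1/k$, so $\Pr[X>L]\le2^{-s}$ by Lemma 1.

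There are at most $Bn^2$ choices of the phase, $w$ and $z$. Hence all these counts are at most $L$, except with probability at most $Bn^22^{-s}\le n^{-a-1}$. In that case, by induction on the phases, the algorithm follows the process and drops nothing: step 2 sends $X\le L$ messages from $w$ to $z$, and step 3 returns one answer to each. ∎

Together, these claims give the theorem of Avin et al.

**Theorem 1.** *For every constant $a\ge1$, on a $\mathcal{CP}$-network in the model of Section 2, Algorithm Copy-MST runs for $O(\log^2n)$ rounds and constructs the MST with probability at least $1-n^{-a}$.*

*Proof.* By Claim 1 and $\mathcal A_E$, Phase 0 and steps 1 and 4 take $O(1)$ rounds, while steps 2 and 3 take $\beta L$ rounds each. The total is $O(BL)=O(\log^2n)$. By Claims 3 and 4, with probability at least $1-2n^{-a-1}\ge1-n^{-a}$ nothing is dropped and a single class remains. By Claim 2 the marked edges then form $T$, and each is known to both its endpoints. ∎

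*Remark.* The output can also be made correct with certainty. After phase $B$, the core checks in $O(1)$ rounds that no message was dropped and that all labels agree. If the check fails, it orders a fresh start. The time bound then holds with probability at least $1-n^{-a}$.

## 4 An additional algorithm: MST in $O(\log n)$ rounds

The second logarithm in Theorem 1 is the additive term $s$ in the load of a link. This term becomes harmless if we use fewer links, each of larger capacity.

### 4.1 Technical preliminaries

Let $q=\lceil\sqrt k\rceil$, so that $k\le q^2\le4k$. Deal the *points* of $\mathbb Z_q^2$ to the core nodes cyclically, in order of ID. Each core node simulates between one and four points. Thus 16 exchanges deliver one message for every ordered pair of points. An *arc* is an ordered pair of the form $(x,y)\to(y,z)$.

**Claim 5.** *In $O(1)$ rounds, $q$ messages can be sent along every arc simultaneously. The same holds for the reversed arcs.*

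*Proof.* Index the messages of each arc by $j\in\mathbb Z_q$. Send message $j$ of the arc $(x,y)\to(y,z)$ through the relay point $(x+z,\,j)$. The source and the relay together determine $x,y,z,j$, and so do the relay and the target. Each of the two legs therefore uses every ordered pair of points at most once. For reversed arcs, reverse the routes. ∎

### 4.2 The algorithm and its running time

Modify Copy-MST as follows. Leaders are now independent uniform *points*. In step 2, each core node places its messages, one per label, at the first point it simulates. A message at $(x,y)$ whose label has leader $(z,t)$ travels along two arcs,
$$(x,y)\to(y,z)\to(z,t).$$
The middle point forwards only the lightest offer for each label. In step 3 the answers retrace these routes, and the middle point copies each answer to all senders for that label. Each hop is allotted $L'=2cq+s+4$ messages per arc.

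**Theorem 2.** *For every constant $a\ge1$, on a $\mathcal{CP}$-network in the model of Section 2, the modified algorithm runs for $O(\log n)$ rounds and constructs the MST with probability at least $1-n^{-a}$.*

*Proof.* Claim 1 gives $n\le ck^2\le cq^4$, so $s=O(\log n)=O(q)$ and $L'=O(q)$. By Claim 5, each of the $B$ phases takes $O(1)$ rounds.

If nothing is dropped, the algorithm still performs the copying process. It therefore suffices to reprove Claim 4. Fix the coins and a phase, as before. At most $cq^2$ labels start at any one point.

- In the first hop, the arc $(x,y)\to(y,z)$ carries one message for each label that starts at $(x,y)$ and whose leader has first coordinate $z$. There are at most $cq^2$ candidate labels, and each qualifies with probability $1/q$.
- In the second hop, the arc $(y,z)\to(z,t)$ carries one message for each label that starts at one or more of the $q$ points $(\,\cdot\,,y)$ and whose leader is $(z,t)$. There are at most $cq^3$ candidate labels, and each qualifies with probability $1/q^2$.

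In both cases the load is a sum of independent indicators with total mean at most $cq$. By Lemma 1, it exceeds $L'$ with probability at most $2^{-s-4}$. There are $2Bq^3\le16Bn^2$ choices of phase, hop and arc. So a message is dropped with probability at most $Bn^22^{-s}\le n^{-a-1}$. Claims 2 and 3 complete the proof as in Theorem 1. ∎
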